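\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{R^{\textsf{sum}}}
\newcommand{\RG}{R_{\textsf{G}}^{\textsf{sum}}}

\title{Curvature and a Cube-Root Noise Threshold for Two-Encoder Computation of Smooth Monotone Functions Under Maximal Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separate encoders observe dependent sources, and a decoder must compute a function $f$ of them within tolerance $\epsilon$. We consider real-valued $C^3$ functions on a cube whose first partial derivatives never vanish, and memoryless sources that are arbitrarily distributed signals observed in independent uniform noise of width $\delta\ge\epsilon$. We prove a converse for all block codes, with constants that do not depend on the signal distribution. It shows that the encoders must pay to describe not only $f$ but also the ratio of derivatives $f_{12}/(f_1f_2)$, at a resolution of about $\max\{\delta,\epsilon/\delta^2\}$. For two observations of a common signal and $\epsilon\ge\delta^3$, a scalar hypergraph code meets the converse, which determines the rate region within $4\log\log(1/\epsilon)+O(1)$ bits. For two encoders and any such $f$ with nowhere vanishing Blaschke curvature, the largest sum-rate loss of hypergraph-based (Berger-Tung) codes over all signal distributions is $\min\{\log(1/\delta),\log^+(\epsilon/\delta^3)\}$, to the same accuracy. For these functions, uniform quantization with Slepian-Wolf coding is within a constant of the entire region once $\delta^3\ge\epsilon\log^4(1/\epsilon)$, and the exponent $3$ is optimal. For functions that become a sum after changes of variable, the largest loss is $\log(1/\delta)+O(1)$ for every $\epsilon\le\delta$.
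\end{abstract}

\section{Introduction}\label{sec:intro}
Sensors that watch the same phenomenon produce strongly dependent readings, and a fusion center often needs only one function of those readings, to a given tolerance. Basu, Seo, and Varshney \cite{BSV} modeled this requirement by maximal distortion and built source codes from characteristic hypergraphs. Their distributed codes are optimal for independent sources. For dependent sources they attain the Berger-Tung sum rate, which may exceed the optimum. This leaves open how much rate a nonlinear function of dependent sources requires, and how far hypergraph codes can be from it.

These questions matter most when the dependence is strong. If the sensor noise has width $\delta$, two readings can share about $\log(1/\delta)$ bits. Cut-set bounds do not say whether those bits must be transmitted. When the tolerance $\epsilon$ is a power of $\delta$, the undecided amount is a constant fraction of the total rate.

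This work settles the matter for a broad class of smooth functions. As an illustration, let two sensors observe one uniformly distributed signal in independent uniform noise of width $\delta$, with readings in $[1,2]$. Computing $\ln(x_1/x_2)$ takes $2\log(\delta/\epsilon)+O(1)$ bits per sample for every $\epsilon\le\delta$, so the shared bits are never sent. We show that the relative entropy term $x_1\ln(x_1/x_2)$ instead takes
\begin{align}\label{eq:phases}
2\log\frac{\delta}{\epsilon}+
\begin{cases}
0 & \text{if } \delta^2\le\epsilon\le\delta,\\
\log(\delta^2/\epsilon) & \text{if } \delta^3\le\epsilon\le\delta^2,\\
\log(1/\delta) & \text{if } \epsilon\le\delta^3
\end{cases}
\end{align}
bits, up to $4\log\log(1/\epsilon)+O(1)$. The difference comes from $\kappa=f_{12}/(f_1f_2)$, where subscripts denote partial derivatives. The encoders cannot alter this quantity by separate changes of variable, and we prove that no block code avoids its cost.

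For real-valued $C^3$ functions with nonvanishing first partial derivatives, the results are as follows.
\begin{itemize}
\item For any source and any number of encoders, the sum rate is bounded below in terms of the joint entropy of quantized versions of $f(X)$ and $\kappa(X)$. The error term is bounded uniformly over all signals observed in independent uniform noise (Thm.~\ref{thm:converse}).
\item For two noisy observations of a common signal and $\delta^3\le\epsilon\le\delta$, a scalar hypergraph code matches this bound. This gives the rate region within $4\log\log(1/\epsilon)+O(1)$ bits for every signal distribution (Thm.~\ref{thm:scheme} and Cor.~\ref{cor:region}).
\item For two encoders, arbitrary signals in noise, and nowhere vanishing curvature, the Slepian-Wolf region of the quantized sources is optimal within a constant if $\delta^3\ge\epsilon\log^4(1/\epsilon)$ (Thm.~\ref{thm:sw}).
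\item In the same setting, the worst-case loss of hypergraph codes is determined within $4\log\log(1/\epsilon)+O(1)$ bits for all $\epsilon\le\delta$. It is unbounded whenever $\epsilon/\delta^3\to\infty$ (Thm.~\ref{thm:loss}).
\item For more encoders, under a nondegeneracy condition, noise whose width is a small enough power of $\epsilon$ still makes the Slepian-Wolf sum rate optimal within a constant (Thm.~\ref{thm:many}).
\end{itemize}

\subsection{Related Literature}
Compression to a fixed tolerance goes back to Posner and Rodemich \cite{PR}. The hypergraphs of \cite{BSV} extend the characteristic graphs used by Orlitsky and Roche \cite{OR}, and specify auxiliary variables for the Berger-Tung scheme \cite{Berger,Tung}. Yuan et al.~\cite{YGHJ} found the region for distributed approximate computing with full-support finite sources when the decoder must be local. Our converse places no restriction on the code.

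For exact computation, K\"orner and Marton \cite{KM} showed that linear codes can beat Slepian-Wolf coding \cite{SW}. Han and Kobayashi \cite{HK} characterized the functions of two finite sources for which no full-support source allows an improvement; see also \cite{KW}. Their condition forbids equal values at inputs that differ in both coordinates. It therefore excludes our functions, which have sloping level curves. We use their linear embedding of source symbols in Sec.~\ref{subsec:loss}.

For a fixed source that is itself to be reproduced, Berger-Tung coding is asymptotically optimal at high resolution \cite{ZB}. Chen, Sun, and Xu \cite{CSX} recently proved exact optimality at low distortion for two finite sources of full support. Misra, Goyal, and Varshney \cite{MGV} optimized companding scalar quantizers for smooth functions. For the difference of strongly correlated Gaussian sources, lattice codes give large gains \cite{KP} and are within one bit of optimal \cite{Wagner}. Our scheme in Sec.~\ref{sec:common} is a nonlinear analogue of their modulo reduction. We know of no earlier converse for general smooth nonlinear functions that stays tight as the dependence grows.

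The converse borrows several ideas. Conditioning on a variable that makes the messages independent follows Ozarow \cite{Ozarow} and Wagner and Anantharam \cite{WA}. Conditionally independent copies were used by Zhang and Yeung \cite{ZY}. Treating the solutions of $f(a,b)=f(a',b')$ as an incidence graph is standard in work on the Elekes-R\'onyai problem \cite{ER,RSS}, and we count paths in this graph as in \cite{KST}. The curvature that appears is that of classical web geometry \cite{BB}, which Raz and Zahl \cite{RZ} used for a discretized Elekes-R\'onyai theorem.

\subsection{Organization}
Sec.~\ref{sec:formulation} gives the model. Sec.~\ref{sec:converse} proves the converse. Sec.~\ref{sec:common} treats observations of a common signal, and Sec.~\ref{sec:arbitrary} treats arbitrary signals. Sec.~\ref{sec:conclusion} lists what remains open. The appendix proves two calculus lemmas.

\section{Formulation and Definition}\label{sec:formulation}

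\subsection{Problem Formulation}
Throughout, $k\ge2$, and $f:[0,1]^k\to\mathbb{R}$ is a $C^3$ function whose partial derivatives $f_1,\ldots,f_k$ never vanish. The letter $C$ and the notation $O(\cdot)$ denote constants that \emph{depend only on $f$} and may change from line to line. Logarithms are binary, and $\log^+y=\max\{\log y,0\}$. The subscript $-i$ selects all coordinates except the $i$th.

A source is a random vector $X=(X_1,\ldots,X_k)$ in $[0,1)^k$. Boldface denotes blocks of $n$ samples, and $\bX$ consists of i.i.d.~copies of $X$. Encoder $i$ maps $\bX_i$ to a message $M_i$ with at most $2^{nR_i}$ values. From $M=(M_1,\ldots,M_k)$, the decoder produces $Z_1,\ldots,Z_n$. As in \cite{BSV}, a rate tuple is \emph{achievable} if some sequence of codes has
\begin{align*}
\frac1n\sum_{t=1}^n\mathbb{P}\big[\,|f(X_{1t},\ldots,X_{kt})-Z_t|>\epsilon\,\big]\to0 .
\end{align*}
The closure of the set of achievable tuples is $\mathcal{R}[\epsilon]$, and its least sum rate is $\Rs[\epsilon]$. Two regions are \emph{within $b$ bits} of each other if each, translated by $(b,\ldots,b)$, is contained in the other.

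A \emph{hypergraph test channel} produces finite-valued $W_1,\ldots,W_k$ from $X_1,\ldots,X_k$ through separate channels, in such a way that $|f(X)-z(W)|\le\epsilon$ almost surely for some function $z$. The inputs that can produce a given value of $W_i$ form a hyperedge. Let $\RG[\epsilon]$ be the infimum of $I(X;W)$ over these test channels. This is the Berger-Tung sum rate, and it is the counterpart for general alphabets of the hypergraph sum rate in \cite[Thm.~6]{BSV}.

\subsection{Definitions}
For convenience, $\epsilon\le\delta\le1/2$ are powers of two. Write $[y]_\eta=\eta\lfloor y/\eta\rfloor$, coordinatewise for vectors, and set
\begin{align*}
A=[X]_\epsilon,\qquad S=[X]_\delta,\qquad q=\log\frac\delta\epsilon,\qquad L=\log\frac1\epsilon .
\end{align*}
We identify $S$ with the $\delta$-cell that contains $X$. Two further resolutions will be needed:
\begin{align}\label{eq:w}
w_0=\max\{\delta,\epsilon/\delta^2\},\qquad w=\max\{\delta,\epsilon L^4/\delta^2\}.
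\end{align}
Note that $w_0\le w\le L^4w_0$.

\begin{defi}
A source is \emph{$\delta$-noisy} if $X_i=\Theta_i+\delta N_i$, where the signal $\Theta$ has an arbitrary distribution on $[0,1-\delta]^k$, and the $N_i$ are uniform on $[0,1)$ and independent of each other and of $\Theta$. It has a \emph{common signal} if $\Theta_1=\cdots=\Theta_k$.
\end{defi}

\begin{defi}
The \emph{roughness} of a source is
\begin{align*}
\rho=\sum_{i=2}^k I(X_i;X_1,\ldots,X_{i-1}\,|\,S)+\sum_{i=1}^k\big(q-H(A_i|S)\big).
\end{align*}
\end{defi}

All terms of $\rho$ are nonnegative. They measure dependence and nonuniformity inside a $\delta$-cell, and do not restrict the distribution of the cell. For a finite source on the $\epsilon$-grid, $\rho=kq-H(X|S)$. For a source with a density, $H(A_i|S)\ge h(X_i|S)-\log\epsilon$ gives $\rho\le k\log\delta-h(X|S)$. For a $\delta$-noisy source, $S$ has at most $2^k$ values given $\Theta$, so
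\begin{align}\label{eq:noisy}
h(X|S)\ge h(X|\Theta)-H(S|\Theta)\ge k\log\delta-k,\qquad\text{and hence }\rho\le k .
\end{align}

\begin{defi}
The \emph{interaction coefficients} of $f$ are $\kappa_{ij}=f_{ij}/(f_if_j)$ for $i\ne j$, and $\kappa$ is the vector of all of them. For $k=2$, the function is \emph{curved} if the Jacobian determinant of $(f,\kappa)$ never vanishes. It is \emph{additive} if $f=\psi(\alpha(x_1)+\beta(x_2))$ for some $C^1$ functions $\psi,\alpha,\beta$.
\end{defi}

Up to sign, this determinant is $\partial_1\partial_2\ln|f_1/f_2|$. Up to a nonvanishing factor, it is the Blaschke curvature of the web formed by the level curves of $x_1$, $x_2$, and $f$ \cite{BB}.

If $f$ is curved, then $(f,\kappa)$ is bi-Lipschitz. To see this, note that monotonicity makes each level set of $f$ a graph over an interval, and $\kappa$ is strictly monotone along that graph. Thus $(f,\kappa)$ is injective. An injective $C^1$ map on a cube with everywhere injective derivative is bi-Lipschitz by compactness.

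\begin{ex}\label{ex:kl}
Translate the domain to $[1,2]^2$. The functions $x_1-x_2$, $x_1x_2$, and $\ln(x_1/x_2)$ are additive. For $f=x_1\ln(x_1/x_2)$, one finds $\kappa=1/(x_1+f)$, so this function is curved.
\end{ex}

The baseline scheme quantizes each $X_i$ with step $\gamma\epsilon$, where $\gamma$ is a power of two small enough that the quantized values determine $f$ within $\epsilon$. It then applies Slepian-Wolf coding. For every source it achieves all tuples with
\begin{align}\label{eq:baseline}
\sum_{i\in I}R_i\ge H(A_I|A_{I^c})+C\quad\text{for all nonempty } I\subseteq\{1,\ldots,k\},
\end{align}
and it gives
\begin{align}\label{eq:baselinesum}
\max\{\Rs[\epsilon],\RG[\epsilon]\}\le H(A)+C\le kq+H(S)+C .
\end{align}

\section{A Converse for General Sources}\label{sec:converse}

\subsection{Outer Bound}
\begin{thm}\label{thm:converse}
For every source, every tuple in $\mathcal{R}[\epsilon]$, and all $i\ne j$,
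\begin{align}
R_i&\ge H(A_i|X_{-i})-C,\label{eq:individual}\\
R_1+\cdots+R_k&\ge kq+H\big([f(X)]_\delta,[\kappa_{ij}(X)]_w\big)-C(1+\rho).\label{eq:sum}
\end{align}
\end{thm}

The content of the theorem is the presence of $\kappa_{ij}$, which the decoder is never asked to compute. The proof draws two source blocks that yield the same messages. If their interaction coefficients are usually close, the messages describe these coefficients and pay for them. If they are usually far apart, a geometric obstruction limits the number of such pairs of blocks. We show that this limit costs the same rate.

By relabeling, take $(i,j)=(1,2)$. The obstruction is the following lemma, proved in the appendix. A \emph{rectangle} is an array of four points $x^{ab}=x^{00}+(au,bv,0,\ldots,0)$, $a,b\in\{0,1\}$. Its sides $u,v$ may be negative or zero.

\begin{lem}\label{lem:rectangle}
There is a constant $K\ge2$, depending only on $f$, with the following property. Let $(x^{ab})$ and $(y^{ab})$ be rectangles in $\delta$-cells $s$ and $s'$, and let the first have sides $u,v$. Suppose that $|f(x^{ab})-f(y^{ab})|\le\epsilon$ for all $a,b$, and that $\Delta=|\kappa_{12}(s)-\kappa_{12}(s')|\ge K\delta$. Then $|uv|\Delta\le C\epsilon$.
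\end{lem}

\subsection{An Inequality for Two Blocks with the Same Messages}
Assume $\rho<\infty$, and write $a\lesssim b$ for $a\le b+C(1+\rho)n$. Fix a code whose average error probability is at most $1/L$. Let $A_t$ and $S_t$ be the quantized source vectors at time $t$, and put $F_t=[f(A_t)]_\epsilon$.

When there is no error at time $t$, the output $Z_t$ leaves $O(1)$ possible values of $F_t$. In any case there are $O(1/\epsilon)$ values. Moreover, $|f_i|$ is bounded below, so $F_t$ and the other coordinates of $A_t$ leave $O(1)$ values of $A_{it}$. Hence
\begin{align}\label{eq:decode}
H(\bF|M)\le Cn,\qquad H(\bA_i|\bF,\bA_{-i})\le Cn .
\end{align}
It follows that $nR_i\ge I(\bA_i;M_i|\bX_{-i})\ge nH(A_i|X_{-i})-Cn$, which is \eqref{eq:individual}.

The definition of roughness gives
\begin{align}\label{eq:rough}
I(\bA_i,M_i;\bA_{-i},M_{-i}|\bS)\le n\rho,\qquad H(\bA_i|\bS)\gtrsim nq,\qquad H(\bA|\bS)\gtrsim knq .
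\end{align}
Combining \eqref{eq:decode} and \eqref{eq:rough}, we obtain
\begin{align}\label{eq:local}
H(\bA_i|M_i,\bS)\le H(\bA_i|M,\bA_{-i},\bS)+n\rho\lesssim0,\qquad
H(\bA_i|\bA_{-i},M_{-i},\bS)\gtrsim nq .
\end{align}

Let $\bA'$ be a conditionally independent copy of $\bA$ given $(M,\bF)$, and let $\bS'=[\bA']_\delta$. The distribution of $(\bA,\bA',M)$ is symmetric in the two blocks, and $[f(A_t')]_\epsilon=F_t$ for every $t$. Define
\begin{align*}
\Delta_t=|\kappa_{12}(S_t)-\kappa_{12}(S'_t)|,\qquad
G_t=\begin{cases}\log^+\dfrac{\delta^2\Delta_t}{\epsilon L}&\text{if }\Delta_t\ge K\delta,\\[4pt]0&\text{otherwise.}\end{cases}
\end{align*}

\begin{lem}\label{lem:main}
For any function $U$ of $(\bS,\bS')$, let $\Pi(U)=H(\bS|U)+H(U|\bS)+2H(U|\bS')$. Then
\begin{align*}
H(M)\gtrsim knq+H(\bS)-\Pi(U)+\sum_{t=1}^n\E G_t .
\end{align*}
\end{lem}
\begin{IEEEproof}
Set
\begin{align*}
V_i=(\bA_i,\bA_i'),\qquad \Xi=(\bS,\bS',V_3,\ldots,V_k),\qquad g=H(\bS|M,\bF),\qquad \mu=H(\bA_1'|\bA_1,\Xi).
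\end{align*}
By \eqref{eq:decode}, $H(\bS|M)\lesssim g$. Given $\Xi$, the possible pairs $(V_1,V_2)$ form a bipartite graph. We will bound
\begin{align*}
D=H(V_1|V_2,\Xi)+H(V_2|V_1,\Xi),
\end{align*}
which measures the degrees in this graph, from both sides.

\emph{Step 1: the rate.} We have $H(M)=I(M;\bS)+I(M;\bA|\bS)+H(M|\bA)$. The first term is $\gtrsim H(\bS)-g$. The second is $\gtrsim knq$, by \eqref{eq:rough} and \eqref{eq:local}. For the third, \eqref{eq:rough} gives $H(M|\bA)\gtrsim H(M_1|\bA_1,\bS)$, while \eqref{eq:local} gives
\begin{align*}
\mu\le H(M_1|\bA_1,\bS)+H(\bA_1'|M_1,\bS')\lesssim H(M_1|\bA_1,\bS).
\end{align*}
Therefore
\begin{align}\label{eq:step1}
H(M)\gtrsim knq+H(\bS)-g+\mu .
\end{align}

\emph{Step 2: a lower bound on $D$.} We have
\begin{align*}
H(V_1|V_2,\Xi)&\ge H(\bA_1|\bA_{-1},\bA'_{-1},M_{-1},\bS,\bS')\\
&\overset{(a)}{\gtrsim}H(\bA_1|\bA_{-1},M_{-1},\bS,\bS')\\
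&\overset{(b)}{\gtrsim}nq-I(\bA_1;\bS'|\bA_{-1},M_{-1},\bS)\\
&\ge nq-H(\bS'|M_{-1},\bS)+H(\bS'|\bA,M,\bF)\\
&\overset{(c)}{=}nq-H(\bS|M_{-1},\bS')+g\\
&\ge nq+g-H(\bS|M_{-1},U)-H(U|\bS').
\end{align*}
Here (a) uses $H(\bA'_{-1}|M_{-1},\bS')\lesssim0$, from the first part of \eqref{eq:local}. Step (b) uses the second part. Step (c) uses the symmetry and the conditional independence of the two blocks. The same bound holds with the indices $1$ and $2$ exchanged.

To add the two bounds, put $Y=(U,M_3,\ldots,M_k)$. The chain rule gives
\begin{align*}
H(\bS|M_2,Y)+H(\bS|M_1,Y)
&=H(\bS|Y)+H(\bS|M_1,M_2,Y)+I(M_1;M_2|\bS,Y)-I(M_1;M_2|Y)\\
&\lesssim H(\bS|U)+g+H(U|\bS),
\end{align*}
because $I(M_1;M_2|\bS,Y)\le I(M_1;M_{-1},U|\bS)\le n\rho+H(U|\bS)$. Thus
\begin{align}\label{eq:step2}
D\gtrsim2nq+g-\Pi(U).
\end{align}

\emph{Step 3: an upper bound on $D$.} Let $\widetilde V_1=(\widetilde\bA_1,\widetilde\bA_1')$ be a conditionally independent copy of $V_1$ given $(V_2,\Xi)$. Then
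\begin{align}
D&=H(\widetilde V_1,V_2|V_1,\Xi)\nonumber\\
&\le H(\widetilde\bA_1|\bA_1,\Xi)+H(\widetilde\bA_1'|\widetilde\bA_1,\Xi)+H(\bA_2|V_1,\widetilde V_1,\Xi)+H(\bA_2'|\bA_2,V_1,\Xi).\label{eq:four}
\end{align}
The second term equals $\mu$. The fourth is at most $Cn$ by \eqref{eq:decode}, since its conditioning determines $\bF$ and $\bA'_{-2}$. We bound the first and third terms by assigning description lengths to $\widetilde A_{1t}$ and $A_{2t}$ at each time $t$. Note that $\Xi$ determines $\Delta_t$ and $G_t$.

If $G_t=0$, use $q$ bits for each, since $S_t$ is known.

If $G_t>0$, put $u=|\widetilde A_{1t}-A_{1t}|+\epsilon\le\delta$. Give each possible value of $\widetilde A_{1t}$ the weight $\epsilon/u$. The weights sum to $O(L)$, so the length $\log(uL/\epsilon)+O(1)$ suffices for $\widetilde A_{1t}$.

Next, condition on $(V_1,\widetilde V_1,\Xi)$, and let $a,a^*$ be two values of $A_{2t}$ with positive probability. Each occurs together with some value of $A'_{2t}$. Both $(V_1,V_2,\Xi)$ and $(\widetilde V_1,V_2,\Xi)$ describe a pair of blocks with the same $\bF$. We therefore obtain rectangles in $S_t$ and $S_t'$ whose function values agree within $\epsilon$. Lem.~\ref{lem:rectangle} gives $(u-\epsilon)|a-a^*|\Delta_t\le C\epsilon$. Since $\Delta_t$ is bounded, also $u|a-a^*|\Delta_t\le C\epsilon$. The values of $A_{2t}$ lie on the $\epsilon$-grid, so there are at most $1+C/(u\Delta_t)=O(1/(u\Delta_t))$ of them.

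The two lengths add up to
\begin{align*}
\log\frac{uL}{\epsilon}+\log\frac1{u\Delta_t}+O(1)=\log\frac{L}{\epsilon\Delta_t}+O(1)=2q-G_t+O(1).
\end{align*}
Taking expectations and summing over $t$, \eqref{eq:four} becomes
\begin{align}\label{eq:step3}
D\lesssim2nq+\mu-\sum_t\E G_t .
\end{align}

By \eqref{eq:step2} and \eqref{eq:step3}, $g-\mu\lesssim\Pi(U)-\sum_t\E G_t$. Substituting this in \eqref{eq:step1} proves the lemma.
\end{IEEEproof}

\subsection{Proof of the Sum-rate Bound}
\begin{IEEEproof}[Proof of Thm.~\ref{thm:converse}]
It remains to show \eqref{eq:sum}. Let $\ell_t$ be the least integer $\ell\ge0$ with $\Delta_t\le2^\ell Kw$, and define
\begin{align*}
T_t=\big([f(S_t)]_\delta,[\kappa_{12}(S_t)]_w\big),\qquad
U_t=\big(\ell_t,[f(S_t)]_\delta,[\kappa_{12}(S_t)]_{2^{\ell_t}w}\big).
\end{align*}
Take $U=(U_1,\ldots,U_n)$, and let $\nu=\sum_t\mathbb{P}[\ell_t\ge1]$.

Since $\ell_t=O(L)$, we have $\sum_tH(\ell_t)\le\nu\log L+Cn$. The pair $(\ell_t,S_t)$ determines $U_t$. The pair $(\ell_t,S_t')$ leaves $O(1)$ values of $U_t$, because $|f(S_t)-f(S_t')|=O(\delta)$ and $\Delta_t\le2^{\ell_t}Kw$. Hence $H(U|\bS)$ and $H(U|\bS')$ are both at most $\nu\log L+Cn$.

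Furthermore, $U_t$ leaves at most $2^{\ell_t}$ values of $T_t$, and $\bT$ is a function of $\bS$. So
\begin{align*}
H(\bS|U)\le H(\bT|U)+H(\bS|\bT)\le\sum_t\E\ell_t+H(\bS)-H(\bT).
\end{align*}
Together these give
\begin{align*}
H(\bS)-\Pi(U)\gtrsim H(\bT)-\sum_t\E\ell_t-3\nu\log L .
\end{align*}

If $\ell_t\ge1$, then $\Delta_t>2^{\ell_t-1}Kw$. By \eqref{eq:w} and $K\ge2$, this is at least $K\delta$ and at least $2^{\ell_t}\epsilon L^4/\delta^2$. Thus $G_t\ge\ell_t+3\log L$ whenever $\ell_t\ge1$. Lem.~\ref{lem:main} now yields $H(M)\gtrsim knq+H(\bT)$.

Finally, $f$ and $\kappa_{12}$ are Lipschitz and $w\ge\delta$. Hence $H(\bT)/n$ is within $C$ of $H([f(X)]_\delta,[\kappa_{12}(X)]_w)$. Since $H(M)\le n\sum_iR_i$, the bound follows.
\end{IEEEproof}

The distortion constraint entered only through $H(\bF|M)\le Cn$. This also holds when the mean squared error is $O(\epsilon^2)$, because the integers $(F_t-[Z_t]_\epsilon)/\epsilon$ then have bounded average second moment. So Thm.~\ref{thm:converse} also applies to quadratic distortion at level $\epsilon^2$.

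\section{Noisy Observations of a Common Signal}\label{sec:common}

\subsection{Hypergraph-based Achievable Region}
We now show that for a common signal and $\epsilon\ge\delta^3$, the decoder needs nothing about the signal beyond $f$ and $\kappa$, apart from a bounded number of bits. For a base point $b\in[0,1]^k$, define the local coordinates
\begin{align*}
p_i(x_i)=f(x_i,b_{-i})-f(b).
\end{align*}
The next lemma is proved in the appendix.

\begin{lem}\label{lem:normal}
Let the numbers $\hat\kappa_{ij}=\hat\kappa_{ji}$ satisfy $|\hat\kappa_{ij}-\kappa_{ij}(b)|\le\eta$. Then
\begin{align}\label{eq:normal}
f(x)=f(b)+\sum_ip_i(x_i)+\sum_{i<j}\hat\kappa_{ij}\,p_i(x_i)p_j(x_j)+e(x),
\end{align}
where $|e(x)|\le C\delta^2(\delta+\eta)$ and $|\nabla e(x)|\le C\delta(\delta+\eta)$ for all $x\in[0,1]^k$ with $\|x-b\|_\infty\le2\delta$.
\end{lem}

Noise prevents the encoders from agreeing on a base point. We therefore place the base points so that the decoder can pass from one to the next without knowing where they are.

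\begin{thm}\label{thm:scheme}
Let the source be $\delta$-noisy with a common signal, and let $\delta^3\le\epsilon\le\delta$. There are scalar quantizers $W_i=W_i(X_i)$ whose outputs always determine $f(X)$ within $\epsilon$, such that
\begin{align*}
H(W_1)\le q+H\big([f(X)]_\delta,[\kappa(X)]_{w_0}\big)+C,\qquad H(W_i)\le q+C\quad\text{for } i\ge2 .
\end{align*}
Any encoder may take the role of encoder $1$.
\end{thm}
\begin{IEEEproof}
We may assume that $\delta$ is below a small constant depending on $f$, since otherwise the baseline quantizers suffice. Let $c=\min_{i,x}|f_i(x)|$ and $I_m=[m\delta,(m+1)\delta]$ for $0\le m<1/\delta$.

\emph{Base points.} As one coordinate ranges over some $I_m$, the value of $f$ sweeps an interval of length at least $c\delta$, and so meets $c\delta\mathbb{Z}$. Choose $b^0\in I_0^k$ with $f(b^0)\in c\delta\mathbb{Z}$. Obtain $b^{m+1}\in I_{m+1}^k$ from $b^m$ by moving the coordinates into $I_{m+1}$ one at a time, so that $f\in c\delta\mathbb{Z}$ after each move. Call the points visited the \emph{staircase}.

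\emph{Encoding.} Divide each $I_m$ into subintervals of length $\gamma\delta$, where $\gamma$ is a small power of two. Products of subintervals are called subcells. Let $m_i=\lfloor x_i/\delta\rfloor$. Encoder $i$ reports
\begin{itemize}
\item $m_i\bmod3$, and the position within $I_{m_i}$ of the subinterval containing $x_i$;
\item $f(x_i,b^{m_i}_{-i})-f(b^{m_i})$, rounded to a multiple of $\gamma\epsilon$.
\end{itemize}
For fixed $\gamma$, this takes $q+O(1)$ bits.

Let $m=m_1$. Since $|x_i-x_1|<\delta$, we have $|m_i-m|\le1$. So $x$ lies in the window $\Omega=(I_{m-1}\cup I_m\cup I_{m+1})^k$, where indices out of range are omitted. Apply Lem.~\ref{lem:normal} at $b=b^m$, with $\hat\kappa_{ij}$ a multiple of $w_0$ nearest to $\kappa_{ij}(b^m)$. These numbers are bounded by a constant. Since $w_0=\epsilon/\delta^2\ge\delta$, we get $|e|\le C\epsilon$ and $|\nabla e|\le C\epsilon/\delta$ on $\Omega$. In particular, $e$ varies by $O(\gamma\epsilon)$ on each subcell.

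Encoder $1$ also reports the following, with subcells indexed relative to the window:
\begin{itemize}
\item $f(b^m)$ and $\hat\kappa$;
\item for each staircase point from $b^{m-1}$ to $b^{m+1}$, its subcell and its value of $f-f(b^m)$;
\item the value of $e$ at the center of each subcell of $\Omega$, rounded to a multiple of $\gamma\epsilon$.
\end{itemize}
The last two items take a bounded number of bits for fixed $\gamma$. The first has $O(1)$ possible values given $([f(X)]_\delta,[\kappa(X)]_{w_0})$. This proves the entropy bounds.

\emph{Decoding.} The polynomial in \eqref{eq:normal} is affine in each $p_i$, with slope $1+O(\delta)\in[1/2,2]$. Suppose that the decoder knows the subcell of a point $y\in\Omega$, and knows all but one of the numbers $f(y),p_1(y_1),\ldots,p_k(y_k)$ within $O(\gamma\epsilon)$. Then \eqref{eq:normal} gives the remaining number within $O(\gamma\epsilon)$.

The decoder uses this rule in three stages. First, it starts from $b^m$, where all local coordinates are zero, and follows the staircase in both directions. This gives the local coordinates of $b^{m-1}$ and $b^{m+1}$. Second, it finds $m_i-m$ from the residues and applies the rule to $y=(x_i,b^{m_i}_{-i})$, which gives $p_i(x_i)$ for every $i$. Third, it applies the rule to $y=x$, which gives $f(x)$.

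There are at most $3k+1$ applications, so the final error is at most $C\gamma\epsilon$ with $C$ independent of $\gamma$. Choose $\gamma\le1/C$.
\end{IEEEproof}

A hyperedge of this code may consist of many short intervals, lying in different windows where $f$ and $\kappa$ look alike.

\begin{cor}\label{cor:region}
Let $k=2$, and let the source be $\delta$-noisy with a common signal of any distribution. Suppose that $\epsilon\ge\delta^3$ or that $f$ is curved. Then $\mathcal{R}[\epsilon]$ is within $4\log L+C$ bits of the region
\begin{align*}
R_1\ge q,\qquad R_2\ge q,\qquad R_1+R_2\ge2q+H\big([f(X)]_\delta,[\kappa(X)]_{w_0}\big),
\end{align*}
and $\RG[\epsilon]\le\Rs[\epsilon]+4\log L+C$.
\end{cor}
\begin{IEEEproof}
For the converse, use Thm.~\ref{thm:converse} with \eqref{eq:noisy} and $H(A_i|X_{-i})\ge H(A_i|\Theta)\ge q$. Replacing $w$ by $w_0$ increases the entropy in \eqref{eq:sum} by at most $4\log L+2$.

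If $\epsilon\ge\delta^3$, achievability follows from Thm.~\ref{thm:scheme}, entropy coding, and time-sharing between the two roles. If $\epsilon<\delta^3$ and $f$ is curved, then $w_0=\delta$, and the bi-Lipschitz property gives $H(S)\le H([f(X)]_\delta,[\kappa(X)]_\delta)+C$. Also $H(A_i|A_{-i})\le q+2$. So \eqref{eq:baseline} and \eqref{eq:baselinesum} suffice.
\end{IEEEproof}

\subsection{Special Case when the Function Compares Its Inputs}
A function that compares readings is constant on the diagonal, so its value reveals almost nothing about the signal. For such functions the sum rate can be found for any number of encoders.

\begin{cor}\label{cor:phases}
Let $k\ge2$. Suppose that $f(s,\ldots,s)$ is constant and that the derivative of $s\mapsto\kappa_{12}(s,\ldots,s)$ never vanishes. Let the source be $\delta$-noisy with a common signal uniform on $[0,1-\delta]$. Then, for all $\epsilon\le\delta$,
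\begin{align*}
-4\log L-C\le\Rs[\epsilon]-kq-\log^+(1/w_0)\le C .
\end{align*}
\end{cor}
\begin{IEEEproof}
The value $[\kappa_{12}(X)]_w$ locates the signal within $O(w)$, so its entropy is at least $\log^+(1/w)-C$. Thm.~\ref{thm:converse} then gives the lower bound.

For the upper bound, $[f(X)]_\delta$ has $O(1)$ values, and $[\kappa(X)]_{w_0}$ has $O(1+1/w_0)$ values. Use Thm.~\ref{thm:scheme} if $\epsilon\ge\delta^3$. Otherwise use \eqref{eq:baselinesum} with $H(S)\le\log(1/\delta)+C$.
\end{IEEEproof}

\begin{ex}
The curved function of Example~\ref{ex:kl} has $f(s,s)=0$ and $\kappa(s,s)=1/s$, so Cor.~\ref{cor:phases} gives \eqref{eq:phases}. At $\epsilon=\delta^3$, the optimal sum rate is $(5+o(1))\log(1/\delta)$. For $\ln(x_1/x_2)$, each encoder can send its quantized logarithm modulo $C\delta$. By \eqref{eq:individual} this is optimal within a constant, and the sum rate at $\epsilon=\delta^3$ is $(4+o(1))\log(1/\delta)$.
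\end{ex}

\section{Noisy Observations of Arbitrary Signals}\label{sec:arbitrary}

\subsection{Approximation-compression Separation}
We now allow any joint distribution of the signals, including discrete and singular ones. For a curved function, noise slightly wider than $\epsilon^{1/3}$ removes all but a bounded part of any advantage over separate quantization and compression.

\begin{thm}\label{thm:sw}
Let $k=2$, let $f$ be curved, and suppose that $\delta^3\ge\epsilon L^4$. For every $\delta$-noisy source, $\mathcal{R}[\epsilon]$ is within $C$ bits of the Slepian-Wolf region
\begin{align*}
R_1\ge H(A_1|A_2),\qquad R_2\ge H(A_2|A_1),\qquad R_1+R_2\ge H(A_1,A_2).
\end{align*}
\end{thm}
\begin{IEEEproof}
Achievability is \eqref{eq:baseline}. For the converse, $w=\delta$ and $(f,\kappa)$ is bi-Lipschitz. Hence \eqref{eq:sum} and \eqref{eq:noisy} give $R_1+R_2\ge2q+H(S)-C\ge H(A)-C$. Also,
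\begin{align*}
H(A_1|A_2)-H(A_1|X_2)=h(X_2|A_2)-h(X_2|A)\le2\log\epsilon-h(X|A)\le2,
\end{align*}
since $h(X|A)=h(X|S)-H(A|S)\ge2\log\delta-2-2q$. So \eqref{eq:individual} gives the bound on $R_1$. The bound on $R_2$ is symmetric.
\end{IEEEproof}

\subsection{Worst-case Loss of Hypergraph Codes}\label{subsec:loss}
For $k=2$, let $\Gamma(\epsilon,\delta)$ be the supremum of $\RG[\epsilon]-\Rs[\epsilon]$ over all $\delta$-noisy sources.

\begin{thm}\label{thm:loss}
Let $k=2$ and $\epsilon\le\delta$. If $f$ is curved, then
\begin{align*}
\min\Big\{\log\frac1\delta,\ \log^+\frac{\epsilon}{\delta^3}\Big\}-C\ \le\ \Gamma(\epsilon,\delta)\ \le\ \min\Big\{\log\frac1\delta,\ \log^+\frac{\epsilon L^4}{\delta^3}\Big\}+C .
\end{align*}
If $f$ is additive, then $|\Gamma(\epsilon,\delta)-\log(1/\delta)|\le C$.
\end{thm}
\begin{IEEEproof}
\emph{Upper bounds.} Let $T=([f(X)]_\delta,[\kappa(X)]_w)$. By \eqref{eq:baselinesum} and \eqref{eq:sum}, the loss is at most $H(S)-H(T)+C\le H(S|T)+C$. Given $T$ and the first coordinate of $S$, the second coordinate has $O(1)$ values. The first coordinate has at most $1/\delta$ values. If $f$ is curved, it has $O(w/\delta)$ values given $T$. This proves both upper bounds.

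\emph{Hypergraph codes under full support.} Suppose that $X$ has a density that is positive almost everywhere on the square, and consider a hypergraph test channel. For values of $W_1$ and $W_2$ with positive probability, let $E_1$ and $E_2$ be the corresponding hyperedges. Then $f$ is within $\epsilon$ of a constant almost everywhere on $E_1\times E_2$. By Fubini's theorem and the lower bound on $|f_i|$, each $E_i$ lies in an interval of length $C\epsilon$, up to a null set. Therefore $H(A|W)\le C$, and
\begin{align}\label{eq:RG}
\RG[\epsilon]\ge H(A)-C .
\end{align}
With \eqref{eq:baselinesum}, this shows in particular that $\Gamma\ge-C$.

\emph{A source with large loss.} Let $\gamma\le1/4$ be a small constant, to be fixed below. Put $r=\gamma\min\{w_0,1\}$ in the curved case and $r=\gamma$ in the additive case. In both cases we must show $\Gamma\ge\log(r/\delta)-C$, so we may assume $r\ge\delta$.

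Let $o$ be the center of the square. The slope of the level curve through $o$ is bounded away from zero and infinity. On this curve, within distance $r$ of $o$, choose $N\ge r/(C\delta)$ points $b^1,\ldots,b^N$ such that, for each $i$, the intervals $J_i^m=[b_i^m,b_i^m+\delta)$ are disjoint. With probability $1-\epsilon$, let $\Theta$ be uniform on these points. With probability $\epsilon$, let it be uniform on $[0,1-\delta]^2$. The source has full support, so \eqref{eq:RG} gives
\begin{align}\label{eq:bad}
\RG[\epsilon]\ge(1-\epsilon)(2q+\log N)-C\ge2q+\log(r/\delta)-C .
\end{align}

\emph{A block code for this source.} Let the label $\Lambda_i$ be $m$ if $X_i\in J_i^m$, and $0$ if there is no such $m$. Encoder $i$ reports whether its label is zero. If it is, the encoder sends $X_i$ within $\gamma\epsilon$. Otherwise it sends, within $\gamma\epsilon$, the local coordinate $p_i(X_i)$ for the base point $b^{\Lambda_i}$, but not the label. Since $\mathbb{P}[\Lambda_i=0]\le\epsilon$, entropy coding of these reports takes rate $q+O(1)$.

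Following \cite{HK}, represent $\Lambda_i$ by the corresponding standard basis vector $B_i$ of $\mathbb{F}_3^{N+1}$. By the finite-field K\"orner-Marton theorem \cite{KM,HK}, the decoder can recover all samples of $B_1-B_2$, with vanishing error probability, from additional messages of any rate above $H(B_1-B_2)$ each. The labels differ with probability at most $\epsilon$, so
\begin{align*}
H(B_1-B_2)\le1+2\epsilon\log(N+1)=O(1).
\end{align*}

A nonzero value of $B_1-B_2$ reveals both labels. In that case, and also when both labels are zero, the decoder recovers $X$, and hence $f(X)$, within $O(\gamma\epsilon)$. In the remaining case, both labels equal some unknown $m\ge1$.

If $f$ is curved, the decoder outputs $f(o)+p_1+p_2+\kappa(o)p_1p_2$. Since $r\ge\delta$, we have $w_0=\epsilon/\delta^2$. Lem.~\ref{lem:normal} with $\eta=O(r)$ bounds the error by $O(\delta^2r+\gamma\epsilon)=O(\gamma\epsilon)$.

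If $f$ is additive, the decoder uses the identity
\begin{align*}
f(X)=\psi\big(\psi^{-1}(f(o)+p_1)+\psi^{-1}(f(o)+p_2)-\psi^{-1}(f(o))\big).
\end{align*}
The right side does not involve $m$. It is Lipschitz in $(p_1,p_2)$ because $\psi'$ cannot vanish, so the error is again $O(\gamma\epsilon)$.

The constants in these error bounds do not depend on $\gamma$, so a small $\gamma$ meets the tolerance. Thus $\Rs[\epsilon]\le2q+C$, and \eqref{eq:bad} completes the proof.
\end{IEEEproof}

In particular, let $f$ be curved and $\epsilon=\delta^a$ with $a\ge1$ fixed. As $\delta\to0$, the worst-case loss is bounded if $a>3$, and it is $(\min\{1,3-a\}+o(1))\log(1/\delta)$ if $a\le3$.

\subsection{More than Two Encoders}
Lem.~\ref{lem:main} also gives a constant gap for any number of encoders. We do not claim that the exponent below is sharp.

\begin{thm}\label{thm:many}
Suppose that $(f,\kappa)$ is injective on $[0,1]^k$ and has everywhere injective derivative. Let $m=k(k-1)/2$, and suppose that $\epsilon L\le\delta^{3+km}$. Then every $\delta$-noisy source satisfies $|\Rs[\epsilon]-H(A)|\le C$.
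\end{thm}
\begin{IEEEproof}
The upper bound is \eqref{eq:baselinesum}. For the lower bound, use the two blocks of Sec.~\ref{sec:converse}. Call $t$ \emph{far} if $|\kappa_{ij}(S_t)-\kappa_{ij}(S_t')|\ge K\delta$ for some pair $i,j$, where $K$ is large enough for all pairs. Let $\nu$ be the expected number of far times. Let $U_t$ be an erasure symbol if $t$ is far, and $U_t=S_t$ otherwise.

Since $(f,\kappa)$ is bi-Lipschitz, $\|S_t-S_t'\|_\infty=O(\delta)$ when $t$ is not far. Hence $\Pi(U)\le k\nu\log(1/\delta)+Cn$. Some pair $i,j$ accounts for at least $\nu/m$ far times in expectation. For that pair,
\begin{align*}
\sum_t\E G_t\ge\frac\nu m\log\frac{\delta^3}{\epsilon L}\ge k\nu\log\frac1\delta .
\end{align*}
Lem.~\ref{lem:main} for this pair gives $H(M)\gtrsim knq+H(\bS)\ge nH(A)$.
\end{IEEEproof}

\begin{ex}
Let $f=x_1x_2+x_2x_3+x_3x_1$ on $[1,2]^3$. Then $\kappa_{ij}=1/(f_if_j)$. These three numbers smoothly determine $f_1,f_2,f_3$, and hence $x$. So Thm.~\ref{thm:many} applies.
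\end{ex}

\section{Conclusion}\label{sec:conclusion}
For a smooth monotone function of noisy readings, separate encoders must pay for an interaction coefficient of the function as well as for its value. For two observations of a common signal, this accounts for the whole rate region within $4\log\log(1/\epsilon)+O(1)$ bits when $\epsilon\ge\delta^3$, and for every $\epsilon\le\delta$ if the function is curved. For curved functions of two arbitrary signals, it places the boundary between bounded and unbounded worst-case loss of hypergraph codes at noise width $\epsilon^{1/3}$, up to a logarithmic factor.

Three questions remain. First, the factor $L^4$ in \eqref{eq:w} arises from describing distance scales in the converse, and we do not know whether any such factor is necessary. Second, functions whose curvature vanishes on only part of the square are covered by Thms.~\ref{thm:converse} and \ref{thm:scheme}, but their worst-case loss is not determined here. Third, for three or more encoders and arbitrary signals, the sharp noise threshold is open.

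\appendix[Proofs of Lemmas \ref{lem:rectangle} and \ref{lem:normal}]
\begin{IEEEproof}[Proof of Lem.~\ref{lem:rectangle}]
Define
\begin{align*}
d_1=f(x^{10})-f(x^{00}),\qquad d_2=f(x^{01})-f(x^{00}),\qquad d_{12}=f(x^{11})-f(x^{10})-f(x^{01})+f(x^{00}),
\end{align*}
and define $d_1',d_2',d_{12}'$ likewise from $(y^{ab})$. By the mean value theorem, $d_1=uf_1(\xi_1)$, $d_2=vf_2(\xi_2)$, and $d_{12}=uvf_{12}(\xi_3)$ for some points $\xi_1,\xi_2,\xi_3$ of the cell $s$. These derivatives are Lipschitz, and $|f_1|,|f_2|$ are bounded below. The same holds in $s'$, so
\begin{align*}
d_{12}=d_1d_2\big(\kappa_{12}(s)+O(\delta)\big),\qquad d'_{12}=d'_1d'_2\big(\kappa_{12}(s')+O(\delta)\big).
\end{align*}
The hypothesis gives $|d_{12}-d_{12}'|\le4\epsilon$ and $|d_1d_2-d_1'd_2'|\le C\epsilon$. Subtracting the two identities yields $|d_1d_2|(\Delta-C\delta)\le C\epsilon$. If $K$ is large enough, then $\Delta-C\delta\ge\Delta/2$. Since $|uv|\le C|d_1d_2|$, the claim follows.
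\end{IEEEproof}

\begin{IEEEproof}[Proof of Lem.~\ref{lem:normal}]
Differentiating \eqref{eq:normal} gives
\begin{align*}
\partial_ie(x)=f_i(x)-f_i(x_i,b_{-i})-f_i(x_i,b_{-i})\sum_{j\ne i}\hat\kappa_{ij}\,p_j(x_j).
\end{align*}
By Taylor's theorem,
\begin{align*}
f_i(x)-f_i(x_i,b_{-i})&=\sum_{j\ne i}f_{ij}(b)(x_j-b_j)+O(\delta^2),\\
f_i(x_i,b_{-i})\,\kappa_{ij}(b)\,p_j(x_j)&=f_{ij}(b)(x_j-b_j)+O(\delta^2).
\end{align*}
Replacing $\kappa_{ij}(b)$ by $\hat\kappa_{ij}$ changes the second line by $O(\delta\eta)$. This proves the gradient bound. Since $e(b)=0$, integrating along the segment from $b$ to $x$ gives the bound on $e$.
\end{IEEEproof}

\end{document}
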